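# Exact clustering transition and freezing of solutions in model RB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model RB is a random constraint satisfaction problem with $N$ variables, domain size $N^\alpha$, and $rN\ln N$ constraints of arity $k$ and tightness $p$. Its solutions were known to be clustered in an interval just below the satisfiability threshold $r^*$. We prove that clustering begins exactly at $r^*/k$, for all fixed $k\ge2$, $\alpha>0$ and $0<p<1$. For $r<r^*/k$, with high probability all solutions form one cluster. For $r^*/k<r<r^*$, the $e^{\Theta(N\ln N)}$ solutions split into linearly separated regions of only $e^{O(N)}$ solutions each. In this phase we determine the complexity, the optimal separation and the largest diameter of a cluster, and we show that almost all solutions lie in clusters with $N-o(N)$ frozen variables. For $k=2$ we also locate the freezing transition, beyond which every cluster has linearly many frozen variables. For $k\ge3$ we bound it from both sides.

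## I. INTRODUCTION

A constraint satisfaction problem (CSP) asks for values of $N$ discrete variables that violate none of a given list of constraints. As random constraints are added, the set of solutions changes shape several times before it vanishes. The cavity method predicts a *clustering* transition, where the set breaks into many distant pieces. This may be followed by a *condensation* transition, beyond which a few pieces hold nearly all solutions [1]. Two further transitions concern frozen variables, which take a single value throughout a cluster. At the *rigidity* transition the cluster of a typical solution acquires linearly many of them, and at the *freezing* transition every cluster does [2, 3].

Parts of this picture are proved for fixed domains. Clustering is known for random $k$-SAT and graph coloring with large parameters [4–6], and the rigidity threshold is known for coloring with many colors [7]. Connectivity and shattering in random $k$-SAT were studied recently in [8].

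Model RB [9] is the standard random CSP with growing domains. Its satisfiability threshold $r^*=-\alpha/\ln(1-p)$ was established in [9], and under weaker conditions in [10]. The work closest to ours is that of Xu, Zhang, Liu and Gong [11], which confirmed a cavity prediction of [12]. Assuming $p<1-1/k$ and using the second moment estimate of [9], they found an interval $\hat r<r<r^*$ in which the solutions split into well-separated regions. Each region has at most about the square root of the total number of solutions, so there is no condensation. They left open where the clustered phase begins, and suggested from numerical evidence that clusters freeze at $\hat r$.

Later work treated constraints of growing arity [13, 14] and the planted model [15]. In [15] the planted solution is shown to be cut off from distant solutions when $r>\alpha/(kp)$, a value larger than $r^*/k$. The clustering point is still taken there to be $\hat r$, and a giant cluster at lower density is proposed without proof. The value $r^*/k$ itself has appeared as the threshold for backtrack-free search [16].

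This paper makes three contributions. They hold for all fixed $k\ge2$, $\alpha>0$ and $0<p<1$.

* **Clustering begins exactly at $r^*/k$** (Theorem 1). Below this value the whole solution space is connected. Above it every region has $e^{O(N)}$ solutions, and the complexity equals $\alpha+r\ln(1-p)$, twice the lower bound of [11]. The separation we obtain between regions is optimal.
* **The extreme clusters are determined** (Theorem 2). For $r^*/k<r<r^*$ the largest cluster has $e^{\Theta(N)}$ solutions, and the largest diameter has an explicit limit. Clusters of diameter $N$ disappear at $2r^*/(k+1)$.
* **Rigidity sets in at $r^*/k$, and all clusters freeze strictly before $\hat r$** (Theorem 3). We obtain the freezing threshold in closed form for $k=2$, and two-sided bounds for $k\ge3$.

In the example of [11], $k=2$ and $p=0.4$, clustering was known above $\hat r\approx0.8815r^*$. We find clustering and rigidity at $r^*/2$, and freezing at about $0.8151r^*$.

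The proofs adapt several known ideas. Paths are built one variable at a time, as in recoloring of sparse graphs [17, 18]. Regions are bounded by counting sequences of solutions rather than pairs, following Wein's form [19] of the overlap arguments in [20]. The upper bound on freezing counts whitening trajectories, in the spirit of [3, 5]. The existence results come from the spread theorem of Frankston, Kahn, Narayanan and Park [21], which we apply to the choice of the domains.

Section II defines the model and states two lemmas. Section III contains the theorems and their proofs, and Sec. IV lists what remains open. The two lemmas and some elementary calculations are proved in the appendices.

## II. MODEL RB AND BASIC ESTIMATES

An instance has variables $V=\{1,\dots,N\}$ with a common domain of size $d=N^\alpha$, and $M=rN\ln N$ independent constraints. Constraint $a$ has a uniformly random *scope* $\partial a$ of $k$ variables. It forbids a uniformly random set of $pd^k$ tuples of values and allows the others. We write $\mathcal S$ for the set of solutions. For $U\subseteq V$, we write $\mathcal S_U$ for the set of assignments to $U$ that satisfy all constraints with scope inside $U$. Put
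$$q=1-p,\qquad \rho=\frac r{r^*},\qquad L=\frac{\ln d}{\ln(1/q)},\qquad\text{so that}\qquad q^L=\frac1d,\qquad M=\rho LN .$$
The parameters $k\ge2$, $\alpha>0$, $0<p<1$ and $0<\rho<1$ are fixed, and constants may depend on them. "W.h.p." means with probability tending to 1 as $N\to\infty$. Rounding is omitted where it has no effect.

Distances are Hamming distances. A *cluster* is a connected component of $\mathcal S$ when solutions at distance 1 are adjacent. A set of solutions is *$\delta$-connected* if any two of its members are joined, inside the set, by steps of length at most $\delta N$. A *$\delta$-region* is a maximal $\delta$-connected set. Thus $\delta$-regions are unions of clusters and lie more than $\delta N$ apart. A variable is *frozen* in a cluster if it is constant on it.

**Independent tuples.** Give every tuple of every constraint an independent uniform mark in $[0,1]$, and let each constraint allow its $qd^k$ tuples with the smallest marks. By Hoeffding's inequality, w.h.p. all tuples with mark below $q-d^{-1/2}$ are allowed and all tuples with mark above $q+d^{-1/2}$ are forbidden. Our theorems are deterministic consequences of properties that are each increasing or decreasing in the set of allowed tuples. We may therefore assume that *tuples are allowed independently* with probability $q+o(1)$. We keep the letters $q,p,L$ for the perturbed values, which affects only the error terms.

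We always condition on the scopes first. They have the following properties, proved in Appendix A.

**Lemma 1.** *Fix $\epsilon>0$, an integer $J$, a finite set $\Lambda$ and a symmetric function $F:\Lambda^k\to\mathbb R$. There is $\eta>0$ such that the following hold w.h.p.*

* **(H1)** *No two variables share more than two scopes. Only $(\ln N)^{O(1)}$ constraints lie on cycles of length at most $4J$ in the factor graph.*
* **(H2)** *For every $S\subseteq V$ with $|S|\le\eta N$, at most $\epsilon L|S|$ scopes have two or more variables in $S$.*
* **(H3)** *Every $S\subseteq V$ with $|S|\ge N/L^2$ meets at least $(1-o(1))\gamma(|S|/N)L|S|$ scopes, where*
$$\gamma(x)=\rho\,\frac{1-(1-x)^k}{x}.$$
* **(H4)** *Uniformly over all labelings $\ell:V\to\Lambda$,*
$$\sum_aF(\ell(\partial a))=M\,\mathbb E F(\ell(u_1),\dots,\ell(u_k))+o(LN),$$
*where $u_1,\dots,u_k$ are independent and uniform in $V$.*

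The second lemma constructs solutions, and also families of solutions in which some variables take two values. Consider any fixed system of scopes of sizes between 1 and $k$, with tuples allowed independently with probability $q$. Give each variable one or two *slots*. A *filling* puts a value in each slot, with different values in the two slots of a variable. A *cell* of constraint $a$ is a choice of one slot for each variable of $\partial a$. A filling turns each cell into a tuple, which is allowed or forbidden.

For each $a$, prescribe a condition $\mathcal E_a$ of positive probability on which of its cells are allowed. A filling is *valid* if it meets all these conditions. For a set $A$ of slots, define $w(A)=\sum_aw_a(A)$ by
$$q^{-w_a(A)}=\frac{\max \mathbb P(\mathcal E_a\mid\text{states of the cells inside }A)}{\mathbb P(\mathcal E_a)} .$$
Here a cell is inside $A$ if all its slots are in $A$, and the maximum is over the states of those cells. If $\mathcal E_a$ simply requires certain cells to be allowed, then $w_a(A)$ is the number of required cells inside $A$.

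**Lemma 2.** *Fix $\beta,\epsilon>0$ with $\beta+\epsilon<1$. Suppose that there are $n=\Theta(N)$ slots and that $w(A)\le\beta L|A|$ for every $A$. Then for large $N$, with probability at least $1-2^{-\lfloor d^{\epsilon/4}\rfloor}$, there are at least $d^{(1-\beta-\epsilon)n}$ valid fillings.*

The proof is in Appendix B. When the scopes are some or all of the $k$-element scopes of model RB, it is enough to check that
$$w(A)\le\beta L|A|+o(LN)\quad\text{uniformly in }A. \tag{1}$$
Indeed, $w_a(A)$ is bounded, and it vanishes unless every variable of $\partial a$ has a slot in $A$. So (H2) gives $w(A)\le\beta L|A|$ for $|A|\le\eta N$. For larger $A$ the error term is absorbed by an arbitrarily small increase of $\beta$.

As a first application, let $U$ be a set of $(\lambda+o(1))N$ variables that depends only on the scopes, with $\lambda>0$. Give each variable of $U$ one slot, and require the cell of every constraint inside $U$. By (H4), $w(A)=\rho LN(|A|/N)^k+o(LN)$, so (1) holds with $\beta=\rho\lambda^{k-1}$. Hence w.h.p.
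$$|\mathcal S_U|\ge d^{(\lambda-\rho\lambda^k-o(1))N},\qquad |\mathcal S|=d^{(1-\rho+o(1))N}. \tag{2}$$
The upper bound on $|\mathcal S|$ is Markov's inequality. This count does not need the conditions on $\alpha$ and $p$ used in [9, 10].

## III. SOLUTION SPACE STRUCTURE OF MODEL RB

### A. Clustering of solutions

The function $\gamma$ decreases strictly from $k\rho$ to $\rho$ on $(0,1]$. For $1/k<\rho<1$, let $\delta^*\in(0,1)$ be the solution of $\gamma(\delta^*)=1$. For example, $\delta^*=2-1/\rho$ when $k=2$.

**Theorem 1.** *The following hold w.h.p., with constants $C$ independent of $N$.*

*(a) If $\rho<1/k$, then $\mathcal S$ is a single cluster. Any two solutions are joined by a path of solutions on which each variable changes at most $C$ times.*

*(b) If $1/k<\rho<1$ and $0<\delta<\delta^*$, then every $\delta$-region has at most $e^{CN}$ solutions. The numbers of clusters and of $\delta$-regions are both $d^{(1-\rho+o(1))N}$.*

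*(c) If $1/k<\rho<1$ and $\delta>\delta^*$, then some $\delta$-region has $d^{(1-\rho+o(1))N}$ solutions.*

In particular the complexity $\Sigma$, the limit of the logarithm of the number of clusters divided by $N\ln N$, is
$$\Sigma=\begin{cases}0,& r<r^*/k,\\ \alpha+r\ln(1-p),& r^*/k<r<r^*.\end{cases}$$

We prove connectivity for sub-instances as well, since part (c) needs it.

**Lemma 3.** *Let $0<\lambda\le1$ and $k\rho\lambda^{k-1}<1$. There is $C$ such that w.h.p., for every $U$ with $|U|\le\lambda N$, any two members of $\mathcal S_U$ are joined by single-variable steps in $\mathcal S_U$ that change each variable at most $C$ times.*

*Proof.* Choose $\epsilon\in(0,1/3)$ with $k\rho\lambda^{k-1}\le1-3\epsilon$. Consider a variable $v$ and a list of at most $(1-\epsilon)L$ pairs, each consisting of a constraint at $v$ and values for its other $k-1$ variables. Each value of $v$ completes all these pairs to allowed tuples with probability at least $d^{\epsilon-1}$, independently of the other values. So no value works with probability at most $\exp(-d^\epsilon)$. There are only $\exp(O(\ln^2N))$ choices of $v$ and the list. Hence w.h.p. every such list has a value that works. The rest of the proof is deterministic.

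Call two variables neighbors if they share a scope, and put $b=\lfloor\epsilon L/2\rfloor$. Apply (H2) with $\epsilon/(5k^2)$. Every nonempty set of at most $\eta N$ variables then contains a variable with at most $b/2$ neighbors in the set. Removing such variables repeatedly, we can order the set so that each variable has at most $b/2$ earlier neighbors in it.

Let $Y$ be the set of variables that lie in more than $(1-2\epsilon)L$ scopes inside $U$. By (H4),
$$(1-2\epsilon)L|Y|\le\sum_{a:\,\partial a\subseteq U}|\partial a\cap Y|\le(1-3\epsilon)L|Y|+o(LN),$$
so $|Y|=o(N)$. Partition $U$ into a bounded number of classes of size at most $\eta N$, with $Y$ as the first class. Order $U$ class by class, using the order above within each class.

Assign each constraint inside $U$ to its last variable. Every variable receives at most $(1-2\epsilon)L$ constraints. Outside $Y$ this holds by definition. A variable of $Y$ has at most $b/2$ earlier neighbors, so by (H1) it receives at most $b$ constraints.

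Given $\sigma,\tau\in\mathcal S_U$, we connect their restrictions to longer and longer initial segments of $U$. Suppose we have a path on the variables before $v$, on which each variable $u$ changes $c(u)$ times. Cut it into consecutive pieces with common endpoints, each containing $b$ changes of neighbors of $v$, except that the last may contain fewer. By (H1), one such change affects at most two constraints at $v$. During one piece, the constraints assigned to $v$ therefore produce a list of at most $(1-2\epsilon)L+2b\le(1-\epsilon)L$ pairs. So a single value of $v$ works throughout the piece.

Change $v$ at the start, between pieces, and finally to $\tau(v)$. This extends the path to $v$, leaves the earlier counts unchanged, and gives
$$c(v)\le2+\frac1b\sum_{u\text{ an earlier neighbor of }v}c(u),$$
where only the neighbors in constraints assigned to $v$ need be counted, both here and in cutting the path. There are at most $kL$ of these, and at most $b/2$ are in the class of $v$. If $c_j$ is the maximum of $c$ on class $j$, then
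$$c_j\le2+\frac{c_j}2+\frac{kL}{b}\max_{i<j}c_i .$$
Since $kL/b$ and the number of classes are bounded, so are all the $c_j$. ∎

Above $r^*/k$, each value that a variable has not taken before costs more in probability than it gains in entropy. This limits how far a connected set can extend.

**Lemma 4.** *Let $1/k<\rho<1$, $0<\delta<\delta^*$ and $z_0>(1-\rho)/(\gamma(\delta)-1)$. There is $C$ such that, for each fixed $x\in(0,1]$, the following holds w.h.p. Every $\delta$-connected set of solutions with at most $xN$ non-constant variables has diameter at most $(z_0+o(1))N$ and size at most $\exp(Cx\ln(2/x)N)$.*

*Proof.* Choose $\delta'\in(\delta,\delta^*)$ and $\epsilon>0$ with $z_0(\gamma(\delta')-1-\epsilon)>1-\rho$. Put
$$h=x\ln\Big(2+\frac{z_0+1}x\Big),\qquad \xi=\frac h{\epsilon\ln d}.$$
For assignments $\sigma^0,\dots,\sigma^m$ and $j\ge1$, let $S_j$ be the set of variables $v$ at which $\sigma^j$ takes a new value, that is, a value outside $\{\sigma^0(v),\dots,\sigma^{j-1}(v)\}$. Call the sequence a *ladder* if its members agree outside some set $T$ of $xN$ variables and $\xi N\le|S_j|\le\delta'N$ for all $j\ge1$. Its *height* is $z=\sum_j|S_j|/N$, so $m\le z/\xi$.

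We count ladders with given $m$ and given height $z\le z_0+1$. There are at most $2^Nd^N$ choices of $T$ and $\sigma^0$. Suppose that $v$ has taken $n_v$ values so far. The next assignment either reuses one of these values or is declared new at $v$. By the inequality of arithmetic and geometric means, the number of ways to make these decisions is
$$\prod_{v\in T}(n_v+1)\le(2+z/x)^{xN}\le e^{hN}. \tag{3}$$
All new values together can be chosen in at most $d^{zN}$ ways, and $e^{hNm}\le d^{\epsilon zN}$. So there are at most $2^Nd^{(1+z+\epsilon z)N}$ such ladders.

On any constraint that meets $S_j$, the tuple of $\sigma^j$ differs from all earlier tuples. Since $\xi\ge L^{-2}$, (H3) shows that a ladder uses at least $M+(\gamma(\delta')-o(1))zLN$ distinct tuples. The expected number of ladders of solutions with these $m$ and $z$ is thus at most
$$d^{\,[1-\rho-z(\gamma(\delta')-1-\epsilon)+o(1)]N}.$$
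Sum over the polynomially many pairs $(m,z)$ with $z_0\le z\le z_0+1$. The sum tends to zero. Any higher ladder has an initial part with height in this range, so w.h.p. every ladder of solutions has height below $z_0$.

Let $\mathcal C$ be a set as in the statement. Take any $\sigma^0\in\mathcal C$ and a maximal ladder in $\mathcal C$ starting at $\sigma^0$. Every $\tau\in\mathcal C$ has fewer than $\xi N$ values that are new with respect to this ladder. Otherwise, follow a path in $\mathcal C$ from $\sigma^0$ to $\tau$ with steps at most $\delta N$. Its first point with at least $\xi N$ new values has at most $(\xi+\delta)N\le\delta'N$ of them, and would extend the ladder.

Hence $\tau$ is within distance $(z_0+\xi)N$ of $\sigma^0$. Also (3) gives $|\mathcal C|\le e^{hN}d^{\xi N}=e^{(1+1/\epsilon)hN}$, and $h=O(x\ln(2/x))$. ∎

*Proof of Theorem 1.* Part (a) follows from (2) and Lemma 3 with $\lambda=1$. Part (b) follows from (2) and Lemma 4 with $x=1$, because $e^{CN}=d^{o(N)}$.

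For (c), we remove a block of fewer than $\delta N$ variables, connect the remaining instance, and extend the paths back to the block. Fix $x\in(\delta^*,\min\{\delta,1\})$ and a set $B_0$ of $xN$ variables, and put $\lambda=1-x$. For $A\subseteq B_0$, let $w_0(A)$ count the constraints with $\emptyset\ne\partial a\cap B_0\subseteq A$. By (H4) and convexity,
$$w_0(A)=\rho LN\big[(\lambda+|A|/N)^k-\lambda^k\big]+o(LN)\le\gamma(x)L|A|+o(LN).$$
Take $\epsilon>0$ with $\gamma(x)+2\epsilon<1$, put $\beta=\gamma(x)+\epsilon$, and let $A_0$ maximize $w_0(A)-\beta L|A|$. The maximum is nonnegative, so $|A_0|=o(N)$. Put $B=B_0\setminus A_0$ and $U=V\setminus B$. For every $A\subseteq B$, the number of constraints with $\emptyset\ne\partial a\cap B\subseteq A$ is
$$w_0(A\cup A_0)-w_0(A_0)\le\beta L|A|. \tag{4}$$

Expose the constraints inside $U$. Convexity gives $k\rho\lambda^{k-1}\le\gamma(x)<1$. By Lemma 3, with $\lambda$ slightly increased, w.h.p. we can fix a root in $\mathcal S_U$ and a path of length $O(N)$ from each member of $\mathcal S_U$ to the root. The bound (2) on $|\mathcal S_U|$ also holds w.h.p.

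Once an assignment to $U$ is fixed, the unexposed constraints become independent random constraints on $B$, of arities between 1 and $k$. By (4) and Lemma 2, the assignment has at least $d^{(1-\beta-\epsilon)|B|}$ extensions, except with probability $\exp(-N^{\Omega(1)})$. By Markov's inequality, w.h.p. at least half of the fixed paths have that many extensions at every point.

Extensions of equal or adjacent points differ in at most $|B|+1\le\delta N$ variables. So all extensions along these paths lie in one $\delta$-region. The logarithm of its size to base $d$, divided by $N$, is at least
$$\lambda-\rho\lambda^k+x(1-\gamma(x)-2\epsilon)-o(1)=1-\rho-2\epsilon x-o(1).$$
Since $\epsilon$ is arbitrarily small, (c) follows. ∎

### B. Organization of clusters

**Theorem 2.** *Let $1/k<\rho<1$ and $\theta=(1-\rho)/(k\rho-1)$. Then w.h.p.:*

*(a) the largest cluster has $e^{\Theta(N)}$ solutions;*

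*(b) the largest diameter of a cluster is $(\min\{1,\theta\}+o(1))N$, and it is exactly $N$ if $\rho<2/(k+1)$.*

In this proof and the proof of Theorem 3 we use the following notation for a nonempty set $A$ of slots. Let $R$ be the set of variables with at least one slot in $A$, and $Q$ the set of those with two. Put
$$s=|R|/N,\qquad y=|Q|/|R|,\qquad\text{so that}\qquad |A|=s(1+y)N .$$

*Proof.* A cluster is $\delta$-connected for every fixed $\delta>0$, and $(1-\rho)/(\gamma(\delta)-1)\to\theta$ as $\delta\to0$. So Lemma 4 gives both upper bounds. For the lower bounds, give two slots to the variables $1,\dots,xN$ and one slot to the others.

(a) Choose $x\in(0,1]$ with $\beta=\rho(1+x)^{k-1}<1$, and require all cells to be allowed. By (H4), $w(A)=\rho LN(|A|/N)^k+o(LN)$, so (1) holds. By Lemma 2 a valid filling exists w.h.p. It gives a connected cube of $2^{xN}$ solutions.

(b) Choose $0<x\le1$ with $x<\theta$. The choice $x=1$ is possible when $\rho<2/(k+1)$. Start with all first slots, and switch the variables $1,\dots,xN$ to their second slots in this order. Require every cell that occurs in the process. A valid filling then gives a path of solutions whose ends are at distance $xN$.

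A constraint has no cell inside $A$ unless $\partial a\subseteq R$. Every variable that is switched between its first and last required cells inside $A$ belongs to $Q$. Hence $w_a(A)\le1+|\partial a\cap Q|$, and (H4) gives
$$w(A)\le\rho LNs^k(1+ky)+o(LN)=\rho s^{k-1}g(y)L|A|+o(LN),\qquad g(y)=\frac{1+ky}{1+y}.$$
The function $g$ is positive, increasing and concave, and $sy\le x$. Therefore $s^{k-1}g(y)\le sg(y)\le g(sy)\le g(x)$. So (1) holds with $\beta=\rho g(x)$, which is less than 1 exactly when $x<\theta$. Lemma 2 completes the proof. ∎

### C. Freezing of clusters

Among $j$ distinct tuples, at least one is allowed with probability $q^{\phi(j)}$, where
$$\phi(j)=\frac{\ln(1-p^j)}{\ln(1-p)}=\frac1{\ln(1/q)}\sum_{m\ge1}\frac{p^{jm}}m .$$
The series shows that $\phi$ is decreasing and convex, and $\phi(1)=1$. With $P_i(x)=\mathbb P(\mathrm{Bin}(k,x)\ge i)$, define
$$G_-(x)=1+\sum_{i=1}^k\phi(i)P_i(x),\qquad G_+(x)=1+\sum_{i=1}^k\phi(2^{i-1})P_i(x),\qquad \rho_\pm=\min_{0\le x\le1}\frac{1+x}{G_\pm(x)} .$$
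Appendix C shows that
$$\frac1k<\frac2{k+1}<\rho_-\le\rho_+<\frac{\hat r}{r^*}\le1. \tag{5}$$

**Theorem 3.** *The following hold w.h.p.*

*(a) If $1/k<\rho<1$, all but an $o(1)$ fraction of the solutions lie in clusters that have $N-o(N)$ frozen variables and $e^{o(N)}$ solutions.*

*(b) If $\rho_+<\rho<1$, every cluster has at least $cN$ frozen variables, for a constant $c>0$.*

*(c) If $\rho<\rho_-$, some cluster has no frozen variable.*

*For $k=2$ the two bounds coincide. With $\mu=-\ln(1+p)/\ln(1-p)$, the freezing transition is then at*
$$\rho_-=\rho_+=\begin{cases}\dfrac12\Big(1+\sqrt{\dfrac{\mu}{1+\mu}}\Big),&\mu\ge1/3,\\[2mm] \dfrac2{3-\mu},&\mu\le1/3.\end{cases} \tag{6}$$

For $k=3$ and $p=0.4$ the bounds are $\rho_-\approx0.727$ and $\rho_+\approx0.731$. Parts (a) and (b) come from the following count.

**Lemma 5.** *Fix $x\in(0,1]$ and $\epsilon>0$. W.h.p. at most $d^{(1+x-\rho G_+(x)+\epsilon)N}$ solutions lie in clusters with at least $xN$ unfrozen variables.*

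*Proof.* Fix a large integer $J$, and let $\sigma$ be such a solution. List its cluster, starting with $\sigma$, so that every later solution is adjacent to an earlier one. Each later solution shows at most one pair (variable, value) not seen before. Record this pair unless the variable already has $J$ records. Every unfrozen variable yields a record, so we can stop after $xN$ records.

Divide the records into $J$ consecutive batches of equal size. Let $m_j(v)$ be the number of records of $v$ in batch $j$, and put $n_j(v)=1+\sum_{i<j}m_i(v)$. The data consisting of $\sigma$, the numbers $m_j(v)$ and the recorded values with their batches can be chosen in at most $(J+1)^{JN}d^{(1+x)N}$ ways.

Call $u$ *quiet* in batch $j$ if $m_j(u)=0$ and $n_j(u)\le J$. At most $2N/J$ variables are not quiet in a given batch. Until the end of batch $j$, a quiet variable has taken only $n_j(u)$ values, namely $\sigma(u)$ and its records from earlier batches.

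Let $(v,c)$ be a record of batch $j$, and let $a$ be a constraint at $v$ whose other variables are quiet in that batch. Consider the $\prod_{u\in\partial a\setminus v}n_j(u)$ tuples that have $c$ at $v$ and such earlier values elsewhere. One of them is allowed, because the solution that produced the record uses it.

Give the values of $\sigma$ batch number 0. In each tuple of the family just described, $c$ is the unique entry with the highest batch number. So the families of different records are disjoint, and they avoid the tuples of $\sigma$. For fixed data, the probability that $\sigma$ is a solution and every family contains an allowed tuple is therefore $q^{M+W}$. Here $W$ is the sum, over all families, of $\phi$ evaluated at the size of the family.

Apply (H4) with the labels $(m_1(v),\dots,m_J(v))$. Since $m_j$ has mean $x/J$ and $0\le\phi\le1$, we get, uniformly in the data,
$$\frac WM\ge\frac xJ\sum_{j=1}^Jk\,\mathbb E\,\phi\big(n_j(u_1)\cdots n_j(u_{k-1})\big)-\frac{2k^2}J-o(1). \tag{7}$$
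The $n_j(u_i)$ are independent positive integers with mean $1+y_j$, where $y_j=(j-1)x/J\le1$. A convex function $\psi$ satisfies $\psi(n)\ge\psi(1)+(n-1)(\psi(2)-\psi(1))$ at every positive integer $n$. So the expectation in (7) does not increase when the factors are replaced, one at a time, by $\{1,2\}$-valued variables with the same mean. The $j$th summand is thus at least
$$k\,\mathbb E\,\phi\big(2^{\mathrm{Bin}(k-1,y_j)}\big)=G_+'(y_j),$$
where we used $P_i'(y)=k\,\mathbb P(\mathrm{Bin}(k-1,y)=i-1)$.

Since $G_+'$ is decreasing, its left Riemann sum is at least its integral. Hence $W/M\ge G_+(x)-1-2k^2/J-o(1)$. The expected number of solutions in question is therefore at most $d^{(1+x-\rho G_+(x)+2k^2/J+o(1))N}$. Take $J>4k^2/\epsilon$ and apply Markov's inequality. ∎

*Proof of Theorem 3.* (a) At $x=0$, the function $1+x-\rho G_+(x)$ has value $1-\rho$ and derivative $1-k\rho<0$. Fix any sufficiently small $x>0$. By Lemma 5 and (2), all but an $o(1)$ fraction of the solutions lie in clusters with fewer than $xN$ unfrozen variables. By Lemma 4 these clusters have at most $\exp(Cx\ln(2/x)N)$ solutions. Let $x\to0$.

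(b) If $\rho>\rho_+$, then by continuity $1+x-\rho G_+(x)<0$ for some $x\in(0,1)$. By Lemma 5, w.h.p. no cluster has $xN$ unfrozen variables.

(c) Give every variable two slots, and divide $V$ into $J$ consecutive intervals of equal length, with $J$ a large constant. Call a constraint *special* if it has two variables in one interval or lies on a cycle of length at most $4J$ in the factor graph. Call it *ordinary* otherwise. For a special constraint, require all $2^k$ cells.

For an ordinary constraint with variables $v_1<\dots<v_k$, let $\mathcal E_a$ be the event that all the following tests succeed.

* Test 0 checks that the cell of all first slots is allowed, and selects it.
* Test $i$, for $1\le i\le k$, takes the $i$ cells selected so far and switches $v_i$ to its second slot in each. It succeeds if one of the resulting cells is allowed, and it selects the first such cell in a fixed order.

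The cells examined in test $i$ use the second slot of $v_i$ and the first slots of $v_{i+1},\dots,v_k$, so none was examined before. Given the earlier successes, test $i\ge1$ therefore succeeds with probability $q^{\phi(i)}$.

*Existence of a valid filling.* Consider an ordinary constraint with $\partial a\subseteq R$. Let $i_0$ be the largest index such that the first slot of $v_{i_0}$ is not in $A$, with $i_0=0$ if there is none. A test $i<i_0$ examines no cell inside $A$. Neither does a test $i>i_0$ with $v_i\notin Q$. These tests keep their success probabilities when we condition on the cells inside $A$. Test $i_0$ contributes at most 1 to $w_a(A)$. Hence
$$w_a(A)\le1+\sum_{i:\,v_i\in Q}\phi(i)\le1+\sum_{i=1}^{|\partial a\cap Q|}\phi(i).$$
By (H4), the ordinary constraints contribute at most
$$\rho LNs^kG_-(y)+o(LN)\le\frac{\rho}{\rho_-}L|A|+o(LN).$$
By (H1) and (H4), at most $k^2Ms/J+o(LN)$ special scopes lie inside $R$, and each contributes at most $2^k$. So (1) holds with $\beta=\rho/\rho_-+2^kk^2/J$, which is less than 1 for large $J$. By Lemma 2 a valid filling exists w.h.p. Its first slots form a solution $\sigma$.

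*No variable is frozen in the cluster of $\sigma$.* We use only values from the filling, so special constraints are always satisfied. Fix a variable $v$. In the factor graph of the ordinary constraints, the ball of radius $2J$ around $v$ is a tree, which we root at $v$.

We define recursively how to *prepare* a variable $u$, starting with $u$ and its descendants at their first values. Preparation moves through solutions by single-variable steps and changes only proper descendants of $u$. At its end, every child constraint of $u$ is satisfied by both values of $u$.

Treat the child constraints $a$ of $u$ one at a time, and suppose that $u=v_i$ in $\partial a$. First prepare $v_1,\dots,v_{i-1}$. Each of them can now switch in either direction without violating any constraint other than possibly $a$. The cells selected in tests $0,\dots,i-1$ are allowed, and they are connected by single switches of $v_1,\dots,v_{i-1}$. Since test $i$ succeeded, one of these cells remains allowed when $u$ is switched. Walk to that cell.

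Different child constraints have disjoint subtrees, so these operations do not interfere. Each recursive call passes to an earlier interval, so the recursion has at most $J$ levels and stays inside the tree. After preparing $v$, we can switch it. Thus $v$ is not frozen.

Formula (6) is derived in Appendix C. ∎

## IV. CONCLUSION AND DISCUSSION

For all fixed parameters, the solution space of model RB passes at $r^*/k$ from a single cluster to a family of clusters whose number carries the whole entropy. Typical solutions become frozen at the same point, and no condensation occurs before $r^*$. Typical clusters have $e^{o(N)}$ solutions, while the largest has $e^{\Theta(N)}$. Exceptional clusters of diameter $N$ survive until $2r^*/(k+1)$. Clusters without frozen variables survive longer, but they too disappear strictly before $\hat r$.

Several questions remain open. For $k\ge3$ we have not determined the freezing threshold. The gap between $\rho_-$ and $\rho_+$ arises because the lower bound uses only $i$ reachable cells in test $i$, whereas the upper bound treats all $2^{i-1}$ as reachable. We have not studied the behavior at the critical points themselves. Theorem 1(c) gives a region of full entropy, but does not show that it contains most solutions. Finally, our results concern Hamming geometry. They do not by themselves give mixing times or lower bounds for general algorithms.

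## APPENDIX A: PROPERTIES OF THE SCOPES

We prove Lemma 1.

(H1) A scope contains a given pair with probability at most $k^2/N^2$. The expected number of pairs lying in three scopes is at most $N^2M^3(k^2/N^2)^3=o(1)$. The expected number of cycles through $j$ constraints is at most $N^jM^j(k^2/N^2)^j=O(\ln N)^j$. Apply Markov's inequality.

(H2) Let $|S|=t\le\eta N$. A scope has two variables in $S$ with probability at most $k^2t^2/N^2$. For small $\eta$, the probability that at least $\epsilon Lt$ scopes do so is at most
$$\Big(\frac{eMk^2t^2}{N^2\epsilon Lt}\Big)^{\epsilon Lt}\le(t/N)^{\epsilon Lt/2}.$$
There are at most $(eN/t)^t$ such sets, and $\sum_{t\ge1}(e\,\eta^{\epsilon L/2-1})^t=o(1)$.

(H3) For $|S|=t$, the number of scopes meeting $S$ is binomial, with mean at least $M(1-(1-t/N)^k)=(1+o(1))\gamma(t/N)Lt$. By the Chernoff bound, a relative shortfall of $L^{-1/3}$ has probability $\exp(-\Omega(L^{1/3}t))$. For $t\ge N/L^2$ there are at most $(eL^2)^t$ such sets, so a union bound applies.

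(H4) For a fixed labeling, the sum has $M$ independent bounded terms. Its mean differs from the stated main term by $O(M/N)$. By Hoeffding's inequality, a deviation of $ML^{-1/3}$ has probability $\exp(-\Omega(NL^{1/3}))$. There are only $|\Lambda|^N$ labelings. ∎

## APPENDIX B: EXISTENCE OF VALID FILLINGS

We prove Lemma 2. A nonempty family $\mathcal H$ of subsets of a finite set $X$ is *$\kappa$-spread* if every $Z\subseteq X$ is contained in at most $\kappa^{-|Z|}|\mathcal H|$ of its members. We use the following result.

**Spread theorem** ([21], Theorem 1.6). *There is an absolute constant $C_0$ with the following property. If $\mathcal H$ is $\kappa$-spread and its members have size at most $n$, then a uniformly random subset of $X$ of size $C_0\kappa^{-1}|X|\ln n$ contains a member of $\mathcal H$ with probability tending to 1 as $n\to\infty$.*

The plan is to count fillings over a very large auxiliary domain, where the law of large numbers applies, and then to sample a small domain from it.

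*Step 1: a large domain.* Keep $N$, $d$ and $q$ fixed, and give every slot its own set of $K$ values. For every cell and every choice of values for its slots, declare the resulting tuple allowed independently with probability $q$. Put $P=\prod_a\mathbb P(\mathcal E_a)>0$.

For a filling $f$ of a set $A$ of slots, let $Y(f)$ be the fraction of its completions that are valid. Conditional on the tuples of the cells inside $A$, its mean is at most $Pq^{-w(A)}$. For $A=\emptyset$ the mean is exactly $P$. A cell with $m\ge1$ slots outside $A$ has $K^m$ relevant tuples, and each of them affects $Y(f)$ by at most $K^{-m}$. By McDiarmid's inequality, $Y(f)$ deviates from its conditional mean by more than $P/4$ with probability at most $2e^{-cK}$, where $c>0$ does not depend on $K$.

There are $(K+1)^n$ partial fillings. So with probability tending to 1 as $K\to\infty$, no such deviation occurs. In that case valid fillings exist, and for nonempty $A$ the fraction of them that extend $f$ is
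$$K^{-|A|}\frac{Y(f)}{Y(\emptyset)}\le2K^{-|A|}q^{-w(A)}\le\Big(\frac{2d^\beta}K\Big)^{|A|}.$$
Regard a filling as an $n$-element subset of the set $X$ of all $nK$ pairs (slot, value). The valid fillings then form a $\kappa$-spread family with $\kappa=K/(2d^\beta)$. For each $N$, choose $K$ so large that this holds with probability at least $1-1/N$.

*Step 2: sampling the domain.* Independently of the tuples, take a uniformly random subset of $X$ of size $2C_0d^\beta n\ln n$. By the spread theorem it contains a valid filling w.h.p. The number of values it gives to one slot is hypergeometric with mean $O(d^\beta\ln N)$. By the Chernoff bound, w.h.p. every slot receives at most $d_0=\lceil d^{\beta+\epsilon/2}\rceil$ values. In that case enlarge the subset, without looking at the tuples, to exactly $d_0$ values per slot.

The tuples on the chosen values are still independent, each allowed with probability $q$. Call a choice of $d_0$ values for each slot a *box*, where the two slots of a variable receive disjoint sets. We have shown that any fixed box in the original domain contains a valid filling with probability $1-o(1)$.

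*Step 3: many boxes.* Put $t=\lfloor d^{\epsilon/4}\rfloor$ and $h=\lfloor d/(2td_0)\rfloor$. In the domain of each variable choose $t$ groups of $2h$ blocks, all blocks being disjoint and of size $d_0$. In each group, reserve $h$ blocks for each slot of the variable.

Each group index defines $h^n$ boxes with no filling in common. By Markov's inequality, with probability at least $1/2$, at least half of these boxes contain a valid filling. Different group indices involve disjoint tuples, so they are independent. With probability at least $1-2^{-t}$, there are therefore at least $h^n/2\ge d^{(1-\beta-\epsilon)n}$ valid fillings. ∎

## APPENDIX C: COMPARISON OF THE THRESHOLDS

We first prove (5). Since $\sum_iP_i(x)=kx$ and $\phi(i)<1$ for $i\ge2$, we have $G_-(x)<1+kx$ for $x>0$. Also $(1+x)/(1+kx)\ge2/(k+1)$ on $[0,1]$, and $G_-(0)=1$. Hence $\rho_->2/(k+1)$. Since $i\le2^{i-1}$, we have $G_-\ge G_+$, so $\rho_-\le\rho_+$.

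The value $\hat r$ of [11] is the smallest $r$ at which $\alpha(1+x)+r\ln[q^2+pq(1-x)^k]$ has a zero in $[0,1]$. Equivalently,
$$\frac{\hat r}{r^*}=\min_{0\le x\le1}\frac{1+x}{\log_q[q^2+pq(1-x)^k]} .$$
The ratio equals 1 at both endpoints, so the minimum is at most 1 and is attained at some $x>0$. With $t=(1-x)^k$, the weighted inequality of arithmetic and geometric means gives $q^2+pqt=(1-t)q^2+tq\ge q^{2-t}$. The denominator is therefore at most $2-t=1+P_1(x)<G_+(x)$. Hence $\rho_+<\hat r/r^*$.

For $k=2$ we have $1-\phi(2)=\mu$ and $G_-(x)=G_+(x)=1+2x-\mu x^2$. The derivative of $(1+x)/G_\pm(x)$ has the sign of $\mu x^2+2\mu x-1$, whose positive root is $x_0=\sqrt{1+1/\mu}-1$. If $\mu\ge1/3$, then $x_0\le1$ and the minimum is $1/(2-2\mu x_0)=\frac12\big(1+\sqrt{\mu/(1+\mu)}\big)$. Otherwise the minimum is at $x=1$ and equals $2/(3-\mu)$. This proves (6).

## REFERENCES

[1] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, Proc. Natl. Acad. Sci. USA **104**, 10318 (2007).

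[2] L. Zdeborová and F. Krzakala, Phys. Rev. E **76**, 031131 (2007).

[3] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, J. Stat. Mech. 053401 (2016).

[4] M. Mézard, T. Mora and R. Zecchina, Phys. Rev. Lett. **94**, 197205 (2005).

[5] D. Achlioptas and F. Ricci-Tersenghi, Proc. STOC 2006, p. 130.

[6] D. Achlioptas and A. Coja-Oghlan, Proc. FOCS 2008, p. 793.

[7] M. Molloy, J. ACM **65**(2), article 7 (2018).

[8] C. Wang, Y. Yin, Y. Yu and Y. Zhang, *Single-variable connectivity in random k-SAT*, arXiv:2611.05981.

[9] K. Xu and W. Li, J. Artif. Intell. Res. **12**, 93 (2000).

[10] J. Liu, K. Xu and G. Zhou, *Exact phase transitions of model RB with slower-growing domains*, arXiv:2011.02700.

[11] W. Xu, P. Zhang, T. Liu and F. Gong, J. Stat. Mech. P12006 (2015); arXiv:1505.06802.

[12] C. Zhao, P. Zhang, Z. Zheng and K. Xu, Phys. Rev. E **85**, 016106 (2012).

[13] W. Xu, F. Gong and G. Zhou, *Widely distributed clusters of the constraint satisfaction problem model d-k-CSP*, arXiv:1812.07358.

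[14] C. Zhao, *Solution-space geometry of logarithmic-width K-SAT and self-referential hardness*, arXiv:2611.35985.

[15] W. Xu and Z. Zhang, *The solution space structure of planted constraint satisfaction problems with growing domains*, arXiv:2108.01761.

[16] L. Li, T. Liu and K. Xu, *Exact phase transition of backtrack-free search with implications on the power of greedy algorithms*, arXiv:0811.3055.

[17] M. Dyer, A. Flaxman, A. Frieze and E. Vigoda, Random Struct. Algorithms **29**, 450 (2006).

[18] N. Bousquet and G. Perarnau, Eur. J. Combin. **52**, 1 (2016).

[19] A. S. Wein, *Optimal low-degree hardness of maximum independent set*, Math. Stat. Learn. **4**, 221 (2021).

[20] D. Gamarnik and M. Sudan, Ann. Probab. **45**, 2353 (2017); M. Rahman and B. Virág, Ann. Probab. **45**, 1543 (2017).

[21] K. Frankston, J. Kahn, B. Narayanan and J. Park, Ann. of Math. **194**, 475 (2021); arXiv:1910.13433.
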